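# Duality of increasing and radiant functions outside the ordering cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the polar of a non-negative increasing and radiant (IR) function can be turned into an IR function again. Let $S$ be a closed convex pointed cone in a real topological vector space $X$. We prove that the lattice of non-negative IR functions on $X\setminus(S\cup(-S))$ is self-dual if and only if $S$ is $\{0\}$ or, in its linear span, a Lorentz cone over an inner product space. If $S$ is generating and $\dim X\ge3$, we also find all dualities. Up to a positive factor and a linear automorphism of $S$, the only one sends $f$ to $1/f(-x/q(x))$, where $q$ is the Lorentz form. No continuity, completeness or interior point is assumed.

*2020 Mathematics Subject Classification.* Primary 26B25; Secondary 46A40, 46C15, 52A30

*Keywords.* Monotonic analysis, increasing and radiant function, polar function, order reversing map, Lorentz cone

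## 1. Introduction

The Legendre transform reverses the order of the lower semi-continuous convex functions on $\mathbb R^n$, and Artstein-Avidan and Milman showed that this property essentially characterizes it [2]. The non-negative convex functions vanishing at the origin carry essentially two such dualities [3]. For infinite dimensional spaces see [4, 5]. In abstract convexity [13], conjugates and polars are defined on a set of elementary functions, so they need not belong to the original class.

Mohebi and Mirzadeh [9] developed the abstract convexity of increasing and radiant (IR) functions on the whole of a space $X$ ordered by a cone $S$. For a non-negative IR function $f$, their lower polar takes the value $1/f(y)$ at the elementary function $k_{(y,1)}$ ([9, Proposition 5.1]). This is a decreasing function of $y$. Can the parameter $y$ be relabelled so that the polar becomes IR? More generally, do the non-negative IR functions admit any duality?

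On the whole space they do not, if $S$ is generating and $\dim X\ge2$ (Proposition 3.1). On the interior of a symmetric cone they do, because $1/f(x^{-1})$ is IR whenever $f$ is. Maps that behave like $x\mapsto x^{-1}$ on the interior of a cone are well understood. Walsh [14] proved that a finite dimensional cone has an order anti-automorphism of its interior, homogeneous of degree $-1$, exactly when it is symmetric. For complete order unit spaces, the strictly convex case is treated in [7], the reflexive case in [8] and the general case in [12].

The functions of [9] are also defined on the region
$$\Omega:=X\setminus(S\cup(-S)),$$
the complement of the set $X_0$ of [9, Section 7]. The results above say nothing about this region, and as far as we know the question has not been considered there. We answer it for every closed convex pointed cone. A duality on $\Omega$ exists if and only if $S$ is $\{0\}$ or a Lorentz cone in its linear span (Theorem 7.2). For generating cones in dimension at least three, every duality is the polar of [9], up to a constant factor, with its parameter relabelled by the inversion $x\mapsto -x/q(x)$ and a linear map (Theorem 7.1). So orthants and cones of positive semi-definite matrices of rank at least three have a duality on the interior and none on $\Omega$.

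In contrast with [7, 8, 12, 14], we start from a bijection between classes of functions. The point map, its homogeneity, the order unit and the strict convexity of $S$ are all deduced, and completeness is not needed. We borrow three classical ideas. Totally ordered intervals are a standard tool for order isomorphisms (see [10]), the causal properties of inversions are familiar from space-time geometry (see [1]), and conics are recognized by the determinant form of Pascal's theorem (see [11]).

Section 2 fixes the notation. In Section 3 we construct the duality for Lorentz cones and reduce an arbitrary duality to a point map. Section 4 shows that this map forces the proper faces of $S$ to be rays. Its homogeneity and boundary behaviour are studied in Section 5, and the cone is identified in Section 6. The main theorems are proved in Section 7.

## 2. Preliminaries

Throughout, $X$ is a real topological vector space, $S\subset X$ is a closed convex pointed cone, and $x\le y$ means $y-x\in S$. The cone is *generating* if $S-S=X$. If $a-\lambda e\in S$ for all $\lambda>0$, then $e\in-S$. In particular, $S$ contains no affine line.

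The set $\Omega$ is open and invariant under positive scalars. It contains every point that lies between two of its points in the order. We write $X'$, $S'$, $\Omega'$ for a second such triple, and use the same symbols for the order and related notions in both spaces. We put $1/0=+\infty$ and $1/(+\infty)=0$.

**Definition 2.1.** We denote by $\mathcal R(\Omega)$ the set of all $f:\Omega\to[0,+\infty]$ that are increasing and radiant. The latter means that $f(\lambda x)\le\lambda f(x)$ for $0<\lambda\le1$.

This set is a lattice under pointwise maximum and minimum. Its members are exactly the restrictions to $\Omega$ of the non-negative IR functions of [9], since one may extend $f$ by $0$ on $-S$ and by $+\infty$ on $S\setminus\{0\}$.

**Definition 2.2.** A *duality* between two classes of functions is a bijection $T$ such that $f\le g\iff Tg\le Tf$.

**Definition 2.3.** The cone $S$ is a *Lorentz cone in $X$* if there are an algebraic decomposition $X=\mathbb Ru\oplus H$ and an inner product norm on $H$, not necessarily complete, such that $S=\{\tau u+v:\tau\ge\|v\|\}$. In this case we put $q(\tau u+v):=\|v\|^2-\tau^2$ and write $\langle\cdot,\cdot\rangle$ for the symmetric bilinear form of $q$. Then $\Omega=\{q>0\}$, and we define
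$$Jx:=-\frac{x}{q(x)},\qquad (x\in\Omega).$$

For an arbitrary $S$ and $x,y\in\Omega$, let
$$M(x,y):=\inf\{\lambda>0:x\le\lambda y\},\qquad(\inf\emptyset=+\infty).$$
Since $S$ is closed and $x\notin-S$, this number is positive, and the infimum is attained when it is finite. The inequality $x\le\lambda x$ holds only for $\lambda=1$. For $\alpha,\beta>0$ we have
$$M(x,x)=1,\qquad M(\alpha x,\beta y)=\frac\alpha\beta M(x,y),\qquad M(x,z)\le M(x,y)M(y,z).\tag{1}$$

We write $x\preceq y$ if $M(x,y)\le1$. This is a partial order: if $x\le\lambda y\le\lambda\mu x$ with $\lambda,\mu\in(0,1]$, then $\lambda\mu=1$ and so $x=y$. A function $f:\Omega\to[0,+\infty]$ belongs to $\mathcal R(\Omega)$ if and only if
$$f(x)\le M(x,y)f(y)\quad\text{whenever }x\preceq y.\tag{2}$$

Let $k_x(z):=1/M(x,z)$ if $x\preceq z$, and $k_x(z):=0$ otherwise. This is the function $k_{(x,1)}$ of [9]. By (1) and (2), for $0<\alpha<+\infty$ the function $\alpha k_x$ is the least $f\in\mathcal R(\Omega)$ with $f(x)\ge\alpha$.

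**Definition 2.4.** A triple $(x,y,z)$ is *aligned* if $x\preceq y\preceq z$ and $M(x,z)=M(x,y)M(y,z)$. A bijection $\sigma:\Omega\to\Omega'$ is a *reversal* if

i) $x\preceq y\iff\sigma y\preceq\sigma x$;

ii) $(x,y,z)$ is aligned if and only if $(\sigma z,\sigma y,\sigma x)$ is aligned.

The inverse of a reversal is a reversal.

A set $C\subset S$ is *hereditary* if $0\le t\le s\in C$ implies $t\in C$. A *face* of $S$ is a non-empty hereditary convex subcone. An *order unit* is an element $u\in S$ such that each $x\in X$ satisfies $x\le\lambda u$ for some $\lambda>0$.

**Remark 2.1.** None of the above notions depends on the topology. If there is an order unit $u$, we shall use the norm $\inf\{\lambda>0:-\lambda u\le x\le\lambda u\}$. The cone remains closed, and $\operatorname{int}S$ is the set of order units. Each point of $\partial S$ is annihilated by a linear functional that is non-negative on $S$ and positive on $\operatorname{int}S$. A two-dimensional subspace that meets $\operatorname{int}S$ intersects $S$ in the cone spanned by two independent vectors of $\partial S$.

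## 3. Dualities of non-negative IR functions

We first explain why the whole space is not the right domain.

**Proposition 3.1.** *Let $S$ be generating and $\dim X\ge2$. Then the class of IR functions $f:X\to[0,+\infty]$ with $f(0)=0$ has no duality onto itself.*

*Proof.* If $f(x)>0$ and $g(y)>0$, then $f\wedge g$ is positive at a common upper bound of $x$ and $y$. So the least element of the class is not the minimum of two other elements.

The greatest element is $0$ on $-S$ and $+\infty$ elsewhere. Since $X\setminus\{0\}$ is connected, there is $x\in\Omega$. Let $g_\pm$ be $0$ on $D_\pm:=\pm\mathbb R_+x-S$ and $+\infty$ elsewhere. These functions are IR and differ from the greatest element. Their maximum is the greatest element, because $D_+\cap D_-=-S$. Hence no duality exists. □

**Proposition 3.2.** *Let $S$ be a Lorentz cone in $X$. Then $J$ is an involution of $\Omega$, and*
$$J(\lambda x)=\lambda^{-1}Jx\quad(\lambda>0),\qquad x\le y\iff Jy\le Jx.\tag{3}$$
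*The formula $f^\circ(x):=1/f(Jx)$ defines an involutive duality of $\mathcal R(\Omega)$.*

*Proof.* Since $q(Jx)=1/q(x)$, the map $J$ is an involution. Its homogeneity is clear.

For $z\in\Omega$, the reflection $R_zs:=s-2\langle s,z\rangle z/q(z)$ preserves $q$. Thus it maps the convex set $S\setminus\{0\}$ into $S$ or into $-S$. It fixes the vector $u-\langle u,z\rangle z/q(z)$, at which $q$ is negative. Therefore $R_zS\subset S$.

If $x\le y$, then $z=x+\tau(y-x)$ lies in $\Omega$ for $0\le\tau\le1$, and
$$\frac{d}{d\tau}Jz=-\frac{R_z(y-x)}{q(z)}\in-S.$$
Integration in the span of $x$ and $y$ gives $Jy\le Jx$. This proves (3). By (3), $f^\circ$ is increasing, and $f^\circ(\lambda x)=1/f(\lambda^{-1}Jx)\le\lambda f^\circ(x)$ for $0<\lambda\le1$. Finally, $f\mapsto f^\circ$ reverses order and $f^{\circ\circ}=f$. □

**Remark 3.1.** By [9, Proposition 5.1], $f^\circ(x)$ is the value of the lower polar of $f$ at $k_{(Jx,1)}$. Also, (3) gives $M(Jy,Jx)=M(x,y)$, so $J$ is a reversal. It follows that $(k_{(y,1)})^\circ=t_{(Jy,1)}$ on $\Omega$. Thus the duality exchanges the two families of elementary functions of [9, Section 3].

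**Lemma 3.1.** *Let $f\le g$ be distinct members of $\mathcal R(\Omega)$. The interval $[f,g]$ of $\mathcal R(\Omega)$ is totally ordered if and only if $f$ and $g$ differ at exactly one point.*

*Proof.* Sufficiency is clear. Suppose that $f$ and $g$ differ at two points $x$ and $y$, labelled so that $y\not\preceq x$. Choose $\alpha$ with $f(x)<\alpha<g(x)$. By (2), $\alpha k_x(y)<g(y)$. So there is $\beta$ with $\max\{f(y),\alpha k_x(y)\}<\beta<g(y)$. The functions $f\vee\alpha k_x$ and $f\vee\beta k_y$ lie in $[f,g]$. The first is strictly larger at $x$, and the second is strictly larger at $y$. □

**Theorem 3.1.** *Let $T:\mathcal R(\Omega)\to\mathcal R(\Omega')$ be a duality. Then there are a reversal $\sigma:\Omega\to\Omega'$ and decreasing bijections $h_x$ of $[0,+\infty]$ such that*
$$Tf(\sigma x)=h_x(f(x)),\qquad(f\in\mathcal R(\Omega),\ x\in\Omega).\tag{4}$$
*Moreover,*
$$h_y\big(\alpha/M(x,y)\big)=M(\sigma y,\sigma x)\,h_x(\alpha),\qquad(x\preceq y,\ 0<\alpha<+\infty).\tag{5}$$

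*Proof.* For $\alpha\in[0,+\infty]$, let $\delta_{x,\alpha}$ be $\alpha$ at $x$, $+\infty$ at all $z\succ x$, and $0$ elsewhere. By (2), $\delta_{x,\alpha}\in\mathcal R(\Omega)$. By Lemma 3.1, $T\delta_{x,0}$ and $T\delta_{x,\infty}$ differ at exactly one point, which we call $\sigma x$.

Since $\delta_{x,f(x)}=(f\vee\delta_{x,0})\wedge\delta_{x,\infty}$, we have
$$T\delta_{x,f(x)}=(Tf\wedge T\delta_{x,0})\vee T\delta_{x,\infty}.$$
The right side depends on $f$ only through $Tf(\sigma x)$. Hence the value $Tf(\sigma x)$ determines $f(x)$. In the same way, $T^{-1}$ yields a map $\rho:\Omega'\to\Omega$ such that $f(\rho z)$ determines $Tf(z)$. So $f(\rho\sigma x)$ determines $f(x)$, and the functions $\delta_{x,\alpha}$ show that $\rho\sigma x=x$. By symmetry, $\rho=\sigma^{-1}$.

Thus $f(x)$ and $Tf(\sigma x)$ determine each other, and each takes all values in $[0,+\infty]$. This gives (4) with a bijection $h_x$. It is decreasing because $\delta_{x,\alpha}$ increases with $\alpha$.

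We have $x\not\preceq y$ if and only if some $f\in\mathcal R(\Omega)$ satisfies $f(x)=+\infty$ and $f(y)=0$. So (4) shows that $x\preceq y\iff\sigma y\preceq\sigma x$.

Let $x\preceq y$, $m:=M(x,y)$ and $m':=M(\sigma y,\sigma x)$. Applying (2) to $T(\alpha k_x)$ gives $h_y(\alpha/m)\le m'h_x(\alpha)$. Next, $f:=T^{-1}(m'h_x(\alpha)k_{\sigma y})$ satisfies $f(x)=\alpha$, and hence $f(y)\ge\alpha/m$. So $m'h_x(\alpha)=h_y(f(y))\le h_y(\alpha/m)$, and (5) follows.

For $x\preceq y\preceq z$, formula (5) gives
$$h_z\Big(\frac1{M(x,y)M(y,z)}\Big)=M(\sigma z,\sigma y)M(\sigma y,\sigma x)h_x(1),\qquad h_z\Big(\frac1{M(x,z)}\Big)=M(\sigma z,\sigma x)h_x(1).$$
Since $h_z$ is injective, $\sigma$ is a reversal. □

## 4. Reversals and faces of the ordering cone

In this section the cones need not be generating. For $y\in\Omega$, put
$$P(y):=\{s\in S:\ y\not\le\lambda s\ \text{ for all }\lambda>0\}.$$
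This set contains $0$, is hereditary, and is invariant under positive scalars. It need not be convex. If $s\in P(y)$, then $y-s\in\Omega$.

**Lemma 4.1.** *Let $y\in\Omega$.*

*(i) The points $x\preceq y$ are the points $\lambda(y-s)$ with $0<\lambda\le1$ and $s\in P(y)$. The points $z\succeq y$ are the points $\mu(y+t)\in\Omega$ with $\mu\ge1$ and $t\in P(y)$. These representations are unique.*

*(ii) In terms of these representations,*
$$\begin{aligned}
(\lambda(y-s),\,y,\,\mu(y+t))\ \text{is aligned}&\iff s+t\in P(y),\\
(\lambda_1(y-s_1),\,\lambda(y-s),\,y)\ \text{is aligned}&\iff\lambda_1\le\lambda\ \text{and}\ s\le s_1,\\
(y,\,\mu(y+t),\,\mu_1(y+t_1))\ \text{is aligned}&\iff\mu\le\mu_1\ \text{and}\ t\le t_1.
\end{aligned}$$

*Proof.* Let $s,t\in S$ and $y-s,\ y+t\in\Omega$. Then $M(y-s,y+t)\le1$. The inequality is strict if and only if $(1-\theta)y\le s+\theta t$ for some $\theta\in(0,1)$. This holds if and only if $y\le\nu(s+t)$ for some $\nu>0$; for the converse direction, take $\theta$ with $(1-\theta)\nu\le\theta$. Thus
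$$M(y-s,y+t)=1\iff s+t\in P(y).\tag{6}$$
This gives (i), with $\lambda=M(x,y)$ and $\mu=1/M(y,z)$, and also the first line of (ii).

For $s,s_1\in P(y)$, (1) gives $M(y-s_1,y-s)\ge1$, and equality holds exactly when $s\le s_1$. This proves the second line. The third follows likewise from $M(y+t,y+t_1)\ge1$, where equality holds exactly when $t\le t_1$. □

For $C\subset P(y)$, define
$$L(y,C):=\{\lambda(y-s):0<\lambda\le1,\ s\in C\},\qquad U(y,C):=\{\mu(y+t):\mu\ge1,\ t\in C\}\cap\Omega.$$
For a face $F\subset P(y)$, define also
$$W(y,F):=\{\lambda v:\lambda>0,\ v\in y+F-F\}\cap\Omega.$$

**Lemma 4.2.** *Let $F\subset P(y)$ be a face, $W:=W(y,F)$ and $w,x\in W$.*

*(i) A face $G\supset F$ lies in $P(w)$ if and only if it lies in $P(y)$. Also, $W(w,F)=W$.*

*(ii) $x\in L(w,F)\iff w\in U(x,F)$.*

*(iii) $L(w,F)\cap L(x,F)\ne\emptyset$.*

*(iv) If $x\in L(w,F)$, then $L(x,F)=\{z\in L(w,F):(z,x,w)\text{ is aligned}\}$. If $x\in U(w,F)$, then $U(x,F)=\{z\in U(w,F):(w,x,z)\text{ is aligned}\}$.*

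*(v) The point $w$ and the set $U(w,F)$ determine $F$.*

*Proof.* We have $G\subset P(y)$ if and only if $y\notin G-S$. The cone $G-S$ is invariant under translations by $F-F$, and (i) follows. Part (ii) is immediate. For (iii), write the two points as $\lambda_i(y+t_i-s_i)$ with $s_i,t_i\in F$, and take $\min\{\lambda_1,\lambda_2\}(y-s_1-s_2)$. Part (iv) follows from Lemma 4.1(ii). Since $\Omega$ is open, the uniqueness in Lemma 4.1(i) shows that $F$ consists of the $t\in P(w)$ with $w+\varepsilon t\in U(w,F)$ for some $\varepsilon>0$. This proves (v). □

By (iii), the sets $W(y,F)$ are directed downward. We now show that a reversal forces the maximal ones to be directed upward too.

**Proposition 4.1.** *Let $\sigma:\Omega\to\Omega'$ be a reversal, and let $F$ be maximal among the faces contained in $P(y)$. Then $\sigma W(y,F)=W(\sigma y,C)$ for some face $C\subset P(\sigma y)$. Moreover, any two points of $(y+F-F)\cap\Omega$ have a common upper bound in this set with respect to $\le$.*

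*Proof.* Let $W:=W(y,F)$ and $w\in W$.

*Step 1.* If $s\in S$ and $s+F\subset P(w)$, then the face generated by $s$ and $F$ lies in $P(w)$. So $s\in F$, by maximality and Lemma 4.2(i). Each $t\in F$ satisfies $w+\varepsilon t\in\Omega$ for small $\varepsilon>0$, and $s+\varepsilon t\in P(w)$ is equivalent to $s+t\in P(w)$. Hence Lemma 4.1 gives
$$L(w,F)=\{x:(x,w,z)\text{ is aligned for all }z\in U(w,F)\},\tag{7}$$
$$U(w,F)=\{z:(x,w,z)\text{ is aligned for all }x\in L(w,F)\}.\tag{8}$$

*Step 2.* Write the points of $\sigma U(w,F)$ in the form $\lambda(\sigma w-s)$ of Lemma 4.1(i). Let $B$ be the set of vectors $s$ that occur; it contains $0$. By (7) and Lemma 4.1(ii),
$$\sigma L(w,F)=U(\sigma w,C_w),\quad\text{where}\quad C_w:=\{t\in S':B+t\subset P(\sigma w)\}.\tag{9}$$
The set $C_w$ lies in $P(\sigma w)$, contains $0$, is hereditary, and is invariant under positive scalars.

We claim that it is a face. Let $t_1,t_2\in C_w$, scaled so that $\sigma w+t_i\in\Omega'$. Then $\sigma w+t_i=\sigma x_i$ with $x_i\in L(w,F)$. Choose $x\in L(x_1,F)\cap L(x_2,F)$. By Lemma 4.2(iv), $x\in L(w,F)$ and $(x,x_i,w)$ is aligned. So $\sigma x=\mu(\sigma w+t)$ with $t\in C_w$, and $(\sigma w,\sigma x_i,\sigma x)$ is aligned. Lemma 4.1(ii) gives $t_i\le t$. Hence $t_1+t_2\le2t$, and so $t_1+t_2\in C_w$.

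*Step 3.* Let $x\in L(w,F)$. Using (9), and Lemma 4.2(iv) in both spaces, we get
$$U(\sigma x,C_x)=\sigma L(x,F)=U(\sigma x,C_w).$$
So $C_x=C_w$ by Lemma 4.2(v), and $W(\sigma x,C_x)=W(\sigma w,C_w)$ by Lemma 4.2(i). In view of Lemma 4.2(iii), neither $C:=C_w$ nor $W':=W(\sigma w,C)$ depends on $w\in W$. In particular, $\sigma W\subset W'$.

*Step 4.* If $z\in L(\sigma w,C)$, then $(z,\sigma w,z_1)$ is aligned for every $z_1\in U(\sigma w,C)=\sigma L(w,F)$. So (8) yields
$$L(\sigma w,C)\subset\sigma U(w,F).\tag{10}$$
Given $z\in W'$, choose a point of $L(z,C)\cap L(\sigma y,C)$. By (10), it equals $\sigma w$ for some $w\in W$. Then $z\in U(\sigma w,C)=\sigma L(w,F)$. Hence $\sigma W=W'$.

Finally, let $w_1,w_2\in(y+F-F)\cap\Omega$. By (10) and Lemma 4.2(iii), the sets $U(w_1,F)$ and $U(w_2,F)$ have a common point $\mu_1(w_1+t_1)=\mu_2(w_2+t_2)$, with $t_i\in F$. Since $y\notin F-F$, we have $\mu_1=\mu_2$. Thus $w_1+t_1=w_2+t_2$ is the required upper bound. □

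**Theorem 4.1.** *If there is a reversal $\Omega\to\Omega'$, then every face of $S$ other than $\{0\}$ and $S$ is a ray. Consequently, the sum of any two linearly independent vectors of $S$ is an order unit of $S-S$.*

*Proof.* Let $G$ be such a face, $a\in S\setminus G$ and $e\in G\setminus\{0\}$. Choose $\lambda>0$ with $y:=a-\lambda e\notin S$. No $s\in G$ satisfies $y\le s$, since this would give $a\in G$. Hence $y\in\Omega$ and $G\subset P(y)$. By Zorn's lemma, $G$ lies in a face $F$ that is maximal in $P(y)$.

The affine space $V:=y+F-F$ misses $-S$, so $V\cap\Omega=V\setminus S$. By Proposition 4.1, a convex combination of two points of $V\setminus S$ lies below a point of $V\setminus S$, and so it is not in $S$. Thus $V$ is the disjoint union of the convex sets $V\setminus S$ and $V\cap S$, which contain $y$ and $a$ respectively.

Suppose that $\dim V\ge2$. In an affine plane of $V$ through $y$ and $a$, separate these two convex sets by a line. One of the open half-planes then lies in $S$. This is impossible, because $S$ contains no line. So $F$, and hence $G$, is a ray.

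If $a,b\in S$ are independent, the face generated by $a+b$ contains both, and is therefore $S$. This gives the last assertion. □

## 5. Homogeneity and boundary behaviour of reversals

We begin with a connectedness property that does not involve reversals.

**Lemma 5.1.** *Suppose that $X$ has an order unit and $\dim X\ge3$. Then the equivalence relation $\sim$ generated by the pairs $(x,y)$ with $M(x,y)=1$ has only one class in $\Omega$. Also, $\Omega$ contains a triple $x\preceq y\preceq z$ that is not aligned.*

*Proof.* Fix $u\in\operatorname{int}S$. Write $x\approx y$ if $x\sim\lambda y$ for some $\lambda>0$. This is an equivalence relation, and $x\le y$ implies $x\approx y$. Its classes are open, because for small $\varepsilon>0$ a neighbourhood of $x$ lies below $x+\varepsilon u\in\Omega$.

A line $x+\mathbb Ru$ that misses $0$ meets $S$ and $-S$ in disjoint non-empty closed sets. So it meets $\Omega$, and it does so within one class. The images of the classes in $X/\mathbb Ru$ therefore partition the non-zero vectors into open sets. The non-zero vectors form a connected set, so $\approx$ has one class.

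It follows that the group $\Gamma:=\{\lambda>0:\lambda x\sim x\}$ does not depend on $x$. It suffices to show that $\Gamma$ contains an interval. Choose $a,b\in\partial S$ with $a+b\in\operatorname{int}S$, and supporting functionals $\varphi_a,\varphi_b$ at these points as in Remark 2.1. Since $\dim X\ge3$, the set $\{\varphi_a>0,\ \varphi_b>0\}$ contains a line, and hence a point $y\notin S$. Then $y\in\Omega$ and $a,b\in P(y)$. Scale $b$ so that $z:=y+b\in\Omega$.

For $\tau>0$, put $m(\tau):=M(y-\tau a,z)$. By (6), $y-\tau a\sim y\sim z$ and $m(\tau)<1$. Since also $y-\tau a\sim m(\tau)z$, we get $m(\tau)\in\Gamma$. The function $m$ is convex, hence continuous on $(0,+\infty)$, and
$$m(\tau)\ge\varphi_b(y-\tau a)/\varphi_b(y)\longrightarrow1\qquad(\tau\to0).$$
So its range contains an interval. The triple $(y-a,y,z)$ is not aligned. □

**For the rest of this section and in Section 6, $S$ and $S'$ are generating, both spaces have dimension at least three, and $\sigma:\Omega\to\Omega'$ is a reversal.**

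By Theorem 4.1, Remark 2.1 applies to both spaces. Put $E:=\partial S\setminus\{0\}$ and $E':=\partial S'\setminus\{0\}$. For $e\in E$, the ray $\mathbb R_+e$ is a face. If $a,b\in E$ are independent, then
$$a+b\in\operatorname{int}S,\qquad\operatorname{span}\{a,b\}\cap S=\mathbb R_+a+\mathbb R_+b.$$
In particular, any three distinct boundary rays are linearly independent.

A *sector* is a set $W=W(y,\mathbb R_+e)$ with $0\ne e\in P(y)$. Its points have a unique form $\lambda v$, where $\lambda>0$ and $v$ lies in the open interval $(y+\mathbb Re)\cap\Omega$. We have
$$M(\lambda v,\lambda_1v_1)=\begin{cases}\lambda/\lambda_1,&v\le v_1,\\+\infty,&\text{otherwise.}\end{cases}\tag{11}$$
The first case is (6). For the second, $v\le\theta(v-\tau e)$ with $\theta,\tau>0$ would give $(\theta-1)v\ge\theta\tau e$, which is impossible for $v\in\Omega$. So $(W,\preceq)$ is a product of two open intervals with the product order.

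We call $W$ *tangent* if its linear span meets $S$ only in $\mathbb R_+e$, and *secant* otherwise. The secant sectors are exactly the sets
$$\Sigma(a,b):=\{\alpha a-\beta b:\alpha,\beta>0\},$$
where $a,b\in E$ are independent. Here $b$ plays the role of $e$.

**Proposition 5.1.** *The map $\sigma$ induces a bijection between the sectors of $\Omega$ and those of $\Omega'$. There is $p>0$ such that*
$$\sigma(\lambda x)=\lambda^{-p}\sigma x,\qquad M(\sigma y,\sigma x)=M(x,y)^p,\qquad(x,y\in\Omega,\ \lambda>0).\tag{12}$$

*Proof.* No set $P(y)$ contains an order unit. So a non-zero face in $P(y)$ is a ray and is maximal there. By Proposition 4.1, the image of a sector is a set $W(\sigma y,C)$. It is not totally ordered by $\preceq$, so $C\ne\{0\}$ and the image is a sector. The same applies to $\sigma^{-1}$.

Each plane spanned by $x\in\Omega$ and an interior point of $S$ contains a secant sector through $x$. There are at least two such planes. Hence the open ray through $x$ is the intersection of all sectors containing $x$, and $\sigma$ maps rays onto rays.

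Let $x\prec y$. By (6) and (11), $M(x,y)=1$ if and only if $x$ and $y$ lie on different rays of some sector in which the interval between them is totally ordered. Therefore
$$M(x,y)=1\iff M(\sigma y,\sigma x)=1.\tag{13}$$

Write $\sigma(\lambda x)=g_x(\lambda)\sigma x$, where $g_x$ is positive and strictly decreasing. If $M(x,y)=1$, then (13), applied to $(x,y)$ and to $(\lambda x,\lambda y)$, gives $g_x=g_y$. By Lemma 5.1, $g_x$ does not depend on $x$. So it is multiplicative, and equals $\lambda^{-p}$ for some $p>0$. The second formula in (12) now follows from (13) by scaling. □

**Proposition 5.2.** *There is a bijection $\pi$ from the boundary rays of $S$ onto those of $S'$ with the following property. For each $a\in E$, choose any $a'\in E'$ on the ray $\pi(\mathbb R_+a)$. Then for independent $a,b\in E$ there is $\kappa(a,b)>0$ such that*
$$\sigma(\alpha a-\beta b)=\kappa(a,b)\,\alpha^{-p}\,b'-\eta\,a',\qquad(\alpha,\beta>0),\tag{14}$$
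*where $\eta>0$ depends on $a,b,\alpha,\beta$.*

*Proof.* For a sector $W$, put
$$W^+:=\{z\in\Omega:w\le z\text{ for some }w\in W\},\qquad W^-:=\{z\in\Omega:z\le w\text{ for some }w\in W\}.$$
Since $W$ is invariant under positive scalars, these sets are determined by the finiteness of $M$. So (12) gives $\sigma(W^\pm)=(\sigma W)^\mp$.

If $W$ is tangent and $w\le z\le w_1$ with $w,w_1\in W$, then $w_1-w\in\mathbb R_+e$, and so $z\in W$. If $W=\Sigma(a,b)$, the order interval from $a-2b$ to $2a-b$ has interior points, so it is not contained in $W$. Thus a sector is tangent exactly when $W^+\cap W^-=W$. Hence $\sigma$ and $\sigma^{-1}$ preserve secant sectors.

For $b\in E$, let
$$D(b):=\{z\in\Omega:z+\lambda b\in\operatorname{int}S\text{ for some }\lambda>0\}.$$
If $\alpha a-\beta b\le z$, then $z+(\beta+1)b\ge\alpha a+b\in\operatorname{int}S$. Conversely, an interior point dominates a small multiple of $a$. So $\Sigma(a,b)^+=D(b)$, and likewise $\Sigma(a,b)^-=-D(a)$. The set $D(b)$ determines the ray of $b$, since $a-b\in D(b)\setminus D(a)$ for independent $a,b\in E$.

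Consequently, on the level of rays, $\sigma\Sigma(a,b)=\Sigma(\pi_1b,\pi_2a)$ for two bijections $\pi_1,\pi_2$. Since $\pi_1b\ne\pi_2a$ whenever the rays $a$ and $b$ differ, we have $\pi_1=\pi_2=:\pi$.

By (11), two points of $\Sigma(a,b)$ have the same coefficient of $a$ exactly when $M$ equals $1$ on them in one of the two orders. So, by (13), the coefficient of $b'$ in $\sigma(a-\beta b)$ does not depend on $\beta$. Now (14) follows from (12). □

## 6. A characterization of Lorentz cones

We keep the assumptions of Section 5.

**Theorem 6.1.** *The cones $S$ and $S'$ are Lorentz cones.*

*Proof.* By symmetry it is enough to treat $S$. Let $Z$ be a three-dimensional subspace that meets $\operatorname{int}S$. Then $Z\cap S$ is a cone over a compact strictly convex plane body, so its boundary rays are cyclically ordered. Fix a determinant on $Z$, and put $[abc]:=|\det(a,b,c)|$.

Let $a,b,c,d\in E\cap Z$ span distinct rays in cyclic order, in either orientation. The diagonals of a convex quadrilateral cross, so Cramer's rule gives
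$$[bcd]\,a-[acd]\,b=[abc]\,d-[abd]\,c.$$
Applying (14) to both sides, we obtain $\eta_1,\eta_2>0$ with
$$\kappa(a,b)[bcd]^{-p}\,b'-\eta_1a'=\kappa(d,c)[abc]^{-p}\,c'-\eta_2d'.$$
Thus any four of the vectors $a'$, $a\in E\cap Z$, are dependent, while any three on distinct rays are independent. So they all lie in one three-dimensional subspace $Z'$. Cramer's rule in $Z'$ gives the ratio of the coefficients of $b'$ and $c'$, and we get
$$\kappa(a,b)\,[abc]^p\,[a'b'd']=\kappa(d,c)\,[bcd]^p\,[a'c'd'].\tag{15}$$

Fix $d$, and cut the cyclic order there to obtain a linear order. Apart from $[abc]^p$, each factor in (15) omits one of $a,b,c$. Hence there are positive functions $A_1,A_2,A_3$ such that
$$[abc]=A_1(a,b)\,A_2(a,c)\,A_3(b,c)\tag{16}$$
whenever $a,b,c$ occur in this order. We orient $Z$ so that $\det(a,b,c)>0$ for these triples.

Take any six distinct boundary rays in $Z$, and choose $d$ on a seventh. Label representatives of the six, in order, $a_1,a_2,b_1,b_2,c_1,c_2$. Put $\ell_{ij}(z):=\det(a_i,b_j,z)$, and consider the quadratic form
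$$Q(z):=\ell_{11}(c_1)\ell_{22}(c_1)\,\ell_{12}(z)\ell_{21}(z)-\ell_{12}(c_1)\ell_{21}(c_1)\,\ell_{11}(z)\ell_{22}(z).$$
It vanishes at $a_1,a_2,b_1,b_2,c_1$, and it does not vanish at $a_1+b_1$. When (16) is substituted into $Q(c_2)$, both terms consist of the same twelve factors. So $Q(c_2)=0$.

Thus any six boundary rays lie on a conic in the projective plane of $Z$. Five points with no three collinear lie on exactly one conic, and it is non-degenerate. Hence the whole boundary curve lies on one non-degenerate conic. Both curves are homeomorphic to a circle, so they coincide. Therefore $Z\cap S$ is a cone over an ellipse.

Now fix any $u\in\operatorname{int}S$, and put
$$\lambda_+(x):=\inf\{\tau\in\mathbb R:x\le\tau u\},\qquad\lambda_-(x):=\sup\{\tau\in\mathbb R:\tau u\le x\}.$$
For a three-dimensional $Z\ni u$, let $q_Z$ be the quadratic form that vanishes on $E\cap Z$ and has $q_Z(u)=-1$. Its signature is $(+,+,-)$. For $x\in Z$, the numbers $\lambda_\pm(x)$ are the roots of the equation $q_Z(x-\tau u)=0$. Hence
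$$\ell(x):=\tfrac12\big(\lambda_+(x)+\lambda_-(x)\big)=-\langle x,u\rangle_Z,\qquad\lambda_+(x)\lambda_-(x)=-q_Z(x).$$
Any two vectors lie in some such $Z$, so $\ell$ is linear on $X$. On $H:=\ker\ell$, the function $\|v\|:=\lambda_+(v)=-\lambda_-(v)$ restricts to a Euclidean norm on every plane. So it is a norm satisfying the parallelogram law, and by the Jordan–von Neumann theorem [6] it comes from an inner product. Finally, $\tau u+v\in S$ if and only if $\lambda_-(\tau u+v)=\tau-\|v\|\ge0$. □

**Theorem 6.2.** *One has $p=1$, and there is a linear bijection $A:X\to X'$ with $AS=S'$ and $\sigma=A\circ J$.*

*Proof.* In either space, put $\omega(a,b):=-\langle a,b\rangle$. This is positive for independent boundary vectors. The map $\phi:=\sigma\circ J$ preserves $\preceq$. Since $q(\alpha a-\beta b)=2\alpha\beta\,\omega(a,b)$, formula (14) gives
$$\phi(\alpha a-\beta b)=\gamma(a,b)\,\alpha^p a'-\eta\,b',\qquad\gamma(a,b):=\kappa(b,a)\,(2\omega(a,b))^p,\tag{17}$$
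for some $\eta>0$.

We first show that $\gamma(a,b)$ does not depend on $b$. Let $b,c\in E$ lie off the ray of $a$, and let $0<\theta<1$. Since $(1-\theta)a+c\in\operatorname{int}S$, we have $\theta a-c\le a-\beta b$ for small $\beta>0$. So, for some $\lambda\in(0,1]$ and $\eta>0$,
$$\gamma(a,c)\theta^pa'-\eta c'=\phi(\theta a-c)\le\lambda\,\phi(a-\beta b)\le\gamma(a,b)\,a'.$$
Comparing coefficients in the span of $a'$ and $c'$ gives $\gamma(a,c)\theta^p\le\gamma(a,b)$. Letting $\theta\to1$ and exchanging $b$ and $c$ proves the claim.

We may therefore rescale the vectors $a'$ so that $\gamma\equiv1$. Then $\kappa=(2\omega)^{-p}$. Also, (17) gives $(\lambda a)'=\lambda^pa'$, so $a\mapsto a'$ is a bijection from $E$ onto $E'$.

For independent $a,b\in E$, let $r(a,b):=\omega(a',b')/\omega(a,b)^p$. Computing the Gram determinant shows that $[abc]^2$ is a constant multiple of $\omega(a,b)\omega(a,c)\omega(b,c)$ on each section $Z$, and likewise on $Z'$. The square of (15) thus reduces to
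$$\frac{r(a,b)}{r(a,c)}\cdot\frac{r(d,b)}{r(d,c)}=1.$$
This holds whenever $a$ and $d$ span distinct rays on the same open arc between $b$ and $c$. For three rays on that arc, we obtain three positive ratios whose pairwise products equal $1$. So each ratio is $1$. Any three distinct boundary rays span a section $Z$, and hence satisfy $r(a,b)=r(a,c)$. Since $r$ is symmetric, it is a constant $r_0>0$. Therefore
$$\omega(a',b')=r_0\,\omega(a,b)^p,\qquad(a,b\in E).\tag{18}$$

Take orthonormal $v,w\in H$. The vectors $u+v$, $u+w$, $u-v$, $u-w$ lie in one section $Z$, so their images are dependent. By (18), the Gram matrix of the images is a non-zero multiple of the circulant matrix with first row $(0,1,2^p,1)$. The eigenvalues of the latter are $2^p+2$, $-2^p$, $-2^p$ and $2^p-2$. It is singular, so $p=1$.

The sets $E$ and $E'$ span their spaces, and both forms are non-degenerate. So (18) shows that $\sum\lambda_ia_i=0$ if and only if $\sum\lambda_ia_i'=0$. Hence $a\mapsto a'$ extends to a linear bijection $A$. Each cone is generated by its boundary, so $AS=S'$.

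Given $x\in\Omega$, use two secant sectors in different planes to write $x=a-b=d-c$, with $b$ and $c$ independent. By (17), $\phi x-Ax\in\mathbb Rb'\cap\mathbb Rc'=\{0\}$. Thus $\phi=A$ on $\Omega$, and $\sigma=A\circ J$. □

## 7. Existence and description of dualities

We can now describe all dualities, including those between two different spaces.

**Theorem 7.1.** *Let $S$ and $S'$ be generating, and let $X$ and $X'$ have dimension at least three. For a map $T:\mathcal R(\Omega)\to\mathcal R(\Omega')$, the following are equivalent:*

*(i) $T$ is a duality.*

*(ii) $S$ is a Lorentz cone, and there are $c>0$ and a linear bijection $A:X\to X'$ with $AS=S'$ such that*
$$Tf(Ax)=\frac{c}{f(-x/q(x))},\qquad(f\in\mathcal R(\Omega),\ x\in\Omega).$$

*Proof.* $(ii)\Rightarrow(i)$ follows from Proposition 3.2.

$(i)\Rightarrow(ii)$. Take $\sigma$ and $h_x$ from Theorem 3.1. By Theorems 6.1 and 6.2, $S$ is a Lorentz cone and $\sigma=A\circ J$. In particular, $M(\sigma y,\sigma x)=M(x,y)$. By (5), $h_x=h_y$ whenever $M(x,y)=1$. So Lemma 5.1 shows that $h:=h_x$ does not depend on $x$. Taking $y=\lambda x$ with $\lambda\ge1$ in (5) gives $h(\lambda\alpha)=h(\alpha)/\lambda$. Hence $h(\alpha)=c/\alpha$ with $c=h(1)$. It remains to replace $x$ by $Jx$ in (4). □

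The existence question needs no additional hypothesis on the cone.

**Theorem 7.2.** *Let $S$ be any closed convex pointed cone in a real topological vector space $X$. The following are equivalent:*

*(i) $\mathcal R(\Omega)$ has a duality onto itself.*

*(ii) There is an involution $\sigma$ of $\Omega$ such that $1/(f\circ\sigma)\in\mathcal R(\Omega)$ for every $f\in\mathcal R(\Omega)$.*

*(iii) $S=\{0\}$, or $S$ is a Lorentz cone in $S-S$.*

*Proof.* Put $Y:=S-S$ and $\Omega_Y:=\Omega\cap Y$. For each open ray of $X/Y$, choose a representative $y\in X$ and let
$$D_y:=\{\lambda(y+v):\lambda>0,\ v\in Y\}.$$
The sets $\Omega_Y$ and $D_y$ partition $\Omega$. Each is invariant under positive scalars, and comparable points lie in the same set. In $D_y$, the number $M(\lambda(y+v),\lambda_1(y+v_1))$ equals $\lambda/\lambda_1$ if $v\le v_1$, and $+\infty$ otherwise.

$(iii)\Rightarrow(ii)$. Put $\sigma:=J$ on $\Omega_Y$, if this set is non-empty, and $\sigma(\lambda(y+v)):=\lambda^{-1}(y-v)$ on $D_y$. This involution has both properties in (3). As in Proposition 3.2, they imply (ii).

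$(ii)\Rightarrow(i)$. The map $f\mapsto1/(f\circ\sigma)$ is an order reversing involution.

$(i)\Rightarrow(iii)$. If $\dim Y\le2$, then (iii) always holds. Let $\dim Y\ge3$, and let $\sigma$ be the reversal given by Theorem 3.1. By Theorem 4.1, $Y$ has an order unit. By Lemma 5.1, $\Omega_Y$ is a connected component of the comparability graph of $\preceq$, and it contains an increasing triple that is not aligned. Every increasing triple in a set $D_y$ is aligned. Hence $\sigma\Omega_Y=\Omega_Y$, and Theorem 6.1 applies to $Y$. □

We also obtain a counterpart, outside the cone, of the theorems of [7, 8, 12, 14].

**Corollary 7.1.** *Let $S$ be generating, $\dim X\ge3$ and $p>0$. Suppose that $\sigma$ is a bijection of $\Omega$ such that $x\le y\iff\sigma y\le\sigma x$, and $\sigma(\lambda x)=\lambda^{-p}\sigma x$ for all $\lambda>0$. Then $S$ is a Lorentz cone, $p=1$, and $\sigma=A\circ J$ for a linear bijection $A$ of $X$ with $AS=S$.*

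*Proof.* The hypotheses give $M(\sigma y,\sigma x)=M(x,y)^p$, so $\sigma$ is a reversal. Apply Theorems 6.1 and 6.2. □

**Example 7.1.** Let $S$ be $\mathbb R^n_+$ or the cone of real positive semi-definite $n\times n$ matrices, where $n\ge3$. Then $S$ has a proper face of dimension at least two. By Theorems 3.1 and 4.1, $\mathcal R(\Omega)$ has no duality, although $f\mapsto1/f(x^{-1})$ is a duality of the non-negative IR functions on $\operatorname{int}S$.

**Example 7.2.** Let $N$ be a real normed space with $\dim N\ge2$, and order $\mathbb R\times N$ by the cone $\{(\tau,v):\tau\ge\|v\|\}$. The non-negative IR functions on $\{|\tau|<\|v\|\}$ admit a duality if and only if the norm comes from an inner product. Sufficiency is Proposition 3.2. For necessity, take $u=(1,0)$ in the last part of the proof of Theorem 6.1, so that $\lambda_\pm(\tau,v)=\tau\pm\|v\|$.

**Remark 7.1.** The restriction on the dimension in Theorem 7.1 is necessary. If $S$ is generating and $\dim X=2$, then $\Omega=\Sigma(a,b)\cup\Sigma(b,a)$. By (2) and (11), $f$ is IR on $\Sigma(a,b)$ exactly when $f(\alpha a-\beta b)/\alpha$ is an increasing function of the pair $(\alpha,\alpha/\beta)$. So arbitrary decreasing bijections, applied on each sector to the two arguments and to the value, produce dualities.
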